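# A short proof of the approximation scheme for maximum flow under proportional delay constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of sending as much flow as possible along given paths of a network, when the delay of a link is proportional to its load and every path in use must meet a delay bound. Bonami, Mazauric and Vaxès gave a Polynomial Time Approximation Scheme under two assumptions: the intersection graph of the paths has bounded treewidth, and the amounts that the paths can carry alone are within a constant ratio of each other.

We give a short, self-contained proof of this theorem, without discretization or dynamic programming. Following the separator method of Lipton and Tarjan, we discard a small fraction of the paths and solve the remaining pieces, of constant size, exactly. Under the same ratio assumption, the argument extends to intersection graphs that exclude a fixed minor. When capacities and individual delay bounds are allowed, we also show that the exact problem is NP-complete under both assumptions.

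**Keywords:** Maximum flow, on-off delay constraints, polynomial time approximation scheme (PTAS), treewidth, separators.

## 1 Introduction

A fractional multi-commodity flow problem is a linear program. This ceases to be true when delays depend on the traffic and are bounded only on the paths that carry flow, since one must then decide which paths to use. Ben-Ameur and Ouorou [3] proved NP-completeness for such on-off constraints with convex delays. Recent work [2] gives hardness and approximation results for a concurrent flow version.

Bonami, Mazauric and Vaxès [5] studied the maximization of the total flow when delays are proportional to loads. Their main theorem [5, Theorem 2] is a Polynomial Time Approximation Scheme for instances of bounded treewidth whose paths can carry comparable amounts of flow. Their proof introduces a discrete variant of the problem, treats it by dynamic programming on a tree decomposition, and bounds the errors made by rounding large flows to a geometric grid and by dropping small flows.

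We show that none of these steps is needed. Under the hypotheses of the theorem, each of the $m$ paths carries only an $O(1/m)$ fraction of the optimum, so we can afford to discard any small fraction of the paths. A suitable choice leaves independent instances of constant size. This is the method used by Lipton and Tarjan [9] for independent sets in planar graphs. Our contribution to the proof is the observation that it applies here.

Section 1.1 fixes the notation and Section 1.2 shows the idea on an example. Section 1.3 proves a lemma on discarding paths, and Section 1.4 lists the results.

### 1.1 Problem formulation and model

An instance consists of a graph $G=(V,E)$ and paths $P_1,\dots,P_m$ in $G$. Each edge $e$ has a coefficient $\alpha_e\ge 0$ and a capacity $c_e\in(0,\infty]$. Each path $P_i$ has a delay bound $\lambda_i>0$ and satisfies $\sum_{e\in E(P_i)}\alpha_e>0$. All finite data are rational.

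A *flow* is a vector $x\in\mathbb R_{\ge0}^m$. Its *value* is $f(x)=\sum_i x_i$, and the *load* of an edge $e$ is $\ell_e(x)=\sum_{i:\,e\in E(P_i)}x_i$. The flow is *admissible* if $\ell_e(x)\le c_e$ for all $e\in E$ and

$$\sum_{e\in E(P_i)}\alpha_e\,\ell_e(x)\le\lambda_i \tag{1}$$

for all $i$ with $x_i>0$. The Maximum Flow under Delay Constraint problem asks for an admissible flow of maximum value. We denote this value by $\mathrm{OPT}$.

The *basic model* of [5] has $\lambda_i=1$ and $c_e=\infty$. The *general model* above is the extension described at the end of Section 4 of [5]. We work in the general model.

The largest amount that $P_i$ can carry alone is

$$w_i=\min\Big\{\frac{\lambda_i}{\sum_{e\in E(P_i)}\alpha_e},\ \min_{e\in E(P_i)}c_e\Big\}.$$

Put $x_{max}=\max_i w_i$ and $x_{min}=\min_i w_i$. Every admissible flow satisfies $x_i\le w_i\le x_{max}$ for all $i$.

The *intersection graph* $H$ has vertex set $\{1,\dots,m\}$, with $i$ and $j$ adjacent when $P_i$ and $P_j$ share an edge. A *tree decomposition* of $H$ assigns a *bag* $Y_u\subseteq V(H)$ to each node $u$ of a rooted tree, so that any two adjacent vertices lie in a common bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* $tw(H)$ is the least $t$ for which there is such a decomposition with bags of size at most $t+1$.

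### 1.2 Example

In the basic model, let $G$ be a path with edges $e_1,\dots,e_6$, all with coefficient 1. For $i=1,\dots,5$, let $P_i$ consist of $e_i$ and $e_{i+1}$. Then $H$ is a path and $x_{max}=1/2$.

Discarding $P_3$ leaves the pieces $\{P_1,P_2\}$ and $\{P_4,P_5\}$, which do not interact. Solving each of them gives the flow $(1/3,1/3,0,1/3,1/3)$, of value $4/3$. Something is lost, since $(1/2,0,1/2,0,1/2)$ is admissible. The next lemma bounds the loss by $x_{max}$ per discarded path.

### 1.3 Preliminaries

As noted in [5], the problem becomes a linear program once the paths in use are fixed. Small pieces can therefore be solved by enumeration.

**Lemma 1** *Suppose we are given $S\subseteq V(H)$ such that every component of $H-S$ has at most $k$ vertices. Then an admissible flow of value at least $\mathrm{OPT}-|S|\,x_{max}$ can be found by solving at most $2^k m$ linear programs, each with at most $k$ variables.*

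**Proof.** For $A\subseteq V(H)$, let $LP(A)$ maximize $f$ over the flows that vanish outside $A$, respect the capacities, and satisfy (1) for all $i\in A$. Its feasible points are admissible, and they include every admissible flow with support $A$. For each component $C$ of $H-S$, solving $LP(A)$ for all $A\subseteq C$ thus yields a best admissible flow $x^C$ among those vanishing outside $C$. The sum $x=\sum_C x^C$ is admissible, because paths from different components share no edge.

Let $x^*$ be an optimal flow. Setting its coordinates outside $C$ to zero leaves it admissible, since no load increases and no constraint is switched on. Hence $\sum_{i\in C}x_i^*\le f(x^C)$, and

$$\mathrm{OPT}=\sum_C\sum_{i\in C}x^*_i+\sum_{i\in S}x^*_i\le f(x)+|S|\,x_{max}.\qquad\square$$

### 1.4 Contributions

- In Section 2, we prove the theorem of [5]: there is a Polynomial Time Approximation Scheme when $tw(H)$ and $x_{max}/x_{min}$ are bounded. Lemma 1 and that section form the whole proof, which covers both models. The two results below are complements.

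- In Section 3, we replace bounded treewidth by the exclusion of a fixed minor, keeping $x_{max}/x_{min}$ bounded. This gives classes of unbounded treewidth with an approximation scheme, as asked in [5, Section 6].

- In Section 4, we prove that the problem is NP-complete in the general model, even when $G$ and $H$ are trees and $x_{max}/x_{min}\le 6$.

## 2 Polynomial Time Approximation Scheme for bounded treewidth

We first choose the paths to discard. The following property of treewidth is known, as is its proof by a deepest large subtree; see [6, Section 5], [8, Proposition 8] and [10, Lemma 9]. We arrange the proof so that no tree decomposition has to be computed.

**Lemma 2** *Let $t$ be fixed. Given $H$ with $tw(H)\le t$ and an integer $k\ge1$, one can find in polynomial time a set $S$ of at most $(t+1)m/k$ vertices such that every component of $H-S$ has fewer than $k$ vertices.*

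**Proof.** If $m<k$, take $S=\emptyset$. Otherwise, for $B\subseteq V(H)$, let $W(B)$ be the union of $B$ and of the components of $H-B$ with fewer than $k$ vertices. We claim that $|W(B)|\ge k$ for some $B$ with $|B|\le t+1$.

Take a tree decomposition with bags of size at most $t+1$, and let $D_u$ be the union of the bags at $u$ and below. Choose a deepest node $u$ with $|D_u|\ge k$, which exists since the root qualifies, and put $B=Y_u$. Let $v$ be a child of $u$. A vertex of $D_v\setminus B$ occurs only in bags at $v$ or below, so all its neighbors lie in $D_v$. Thus $D_v\setminus B$ is a union of components of $H-B$, and it has fewer than $k$ vertices by the choice of $u$. It follows that $D_u\subseteq W(B)$, which proves the claim.

Find such a set $B$ by trying all $O(m^{t+1})$ candidates, put it in $S$, and recurse on $H-W(B)$. This graph consists of the remaining components of $H-B$, and it again has treewidth at most $t$. Each round removes at least $k$ vertices and puts at most $t+1$ of them in $S$. □

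We now compare the loss with the optimum. As in [5], the lower bound on the optimum comes from an independent set of $H$.

**Theorem 1** *Fix $b,t\ge1$ and $\varepsilon>0$. The Maximum Flow under Delay Constraint problem has a polynomial time $(1+\varepsilon)$-approximation algorithm on the instances with $tw(H)\le t$ and $x_{max}/x_{min}\le b$.*

**Proof.** Take a tree decomposition with bags of size at most $t+1$, and order the vertices of $H$ by increasing depth of their topmost bag. An earlier neighbor of $i$ shares a bag with $i$ and also occurs at or above the topmost bag of $i$, so it belongs to that topmost bag. Each vertex thus has at most $t$ earlier neighbors, and greedy coloring uses at most $t+1$ colors. The paths of a largest color class are edge-disjoint, so they can all carry $x_{min}$ at once. Hence

$$\mathrm{OPT}\ge \frac{m\,x_{min}}{t+1}.$$

The algorithm sets $k=\lceil b(t+1)^2(1+1/\varepsilon)\rceil$, finds $S$ by Lemma 2, and returns the flow $x$ of Lemma 1. It runs in polynomial time since $k$ is constant. Moreover,

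$$\mathrm{OPT}-f(x)\le\frac{(t+1)m}{k}\,b\,x_{min}\le\frac{b(t+1)^2}{k}\,\mathrm{OPT}\le\frac{\varepsilon}{1+\varepsilon}\,\mathrm{OPT},$$

that is, $f(x)\ge\mathrm{OPT}/(1+\varepsilon)$. □

The next statement contains Corollaries 3 and 4 of [5].

**Corollary 1** *Fix $b,d,\chi\ge1$. There is a Polynomial Time Approximation Scheme when $G$ is a tree of maximum degree at most $d$, every edge lies on at most $\chi$ paths, and $x_{max}/x_{min}\le b$.*

**Proof.** The sets $Y_v=\{i: v\in V(P_i)\}$, for $v\in V$, form a tree decomposition of $H$ with bags of size at most $d\chi$. □

We close this section by comparing the two algorithms. Ours runs in time $2^kN^{O(t)}$, where $N$ is the input size. If a tree decomposition is computed first [4], the set $B$ in Lemma 2 can be read from it, and the exponent of $N$ becomes an absolute constant. The dependence on $b$ and $1/\varepsilon$ is exponential, whereas the bound stated for the dynamic program in [5, Lemma 4] leads to a polynomial dependence for fixed $t$. Both parameters are constants in the statement of the theorem.

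On the other hand, a dynamic program must deal with the fact that constraint (1) involves all neighbors of $i$ in $H$, and these need not lie in one bag. The tables of [5, Lemma 4] are indexed only by the flows within a bag, and they appear to need the accumulated delays as well. This issue does not arise here, since every constraint that is switched on is confined to one piece.

## 3 Extension to graphs excluding a minor

Lemma 1 makes no assumption on $H$, so other separator theorems can take the place of Lemma 2. We use the following result of Alon, Seymour and Thomas [1]. For fixed $h$, given an $n$-vertex graph with no $K_h$ minor, one can find in polynomial time at most $h^{3/2}\sqrt n$ vertices whose removal leaves components of at most $2n/3$ vertices.

**Theorem 2** *Fix an integer $h\ge 2$, and fix $b\ge1$ and $\varepsilon>0$. There is a polynomial time $(1+\varepsilon)$-approximation algorithm on the instances where $H$ has no $K_h$ minor and $x_{max}/x_{min}\le b$.*

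**Proof.** We separate recursively, as in [1, 9]. Start with $S=\emptyset$. While $H-S$ has a component with $n\ge k$ vertices, add a separator of that component to $S$ and charge $h^{3/2}/\sqrt n$ to each of its $n$ vertices. The successive components in which a vertex is charged shrink by a factor of at least $3/2$, and the last has size at least $k$. Therefore

$$|S|\le m\,\frac{h^{3/2}}{\sqrt k}\sum_{j\ge0}(2/3)^{j/2}\le\frac{6h^{3/2}m}{\sqrt k}.$$

For $k=144h^3$, at least $m/2$ vertices remain, so there are at least $m/(288h^3)$ components. Sending $x_{min}$ on one path from each component shows that $\mathrm{OPT}\ge m\,x_{min}/(288h^3)$.

For arbitrary $k$, the loss in Lemma 1 is consequently at most $1728\,b\,h^{9/2}\,\mathrm{OPT}/\sqrt k$. This is at most $\varepsilon\,\mathrm{OPT}/(1+\varepsilon)$ when $k$ is a large enough constant. □

These classes contain instances of unbounded treewidth, already in the basic model. Take a square grid and represent its edges by pairwise vertex-disjoint links. For each grid vertex, join its two, three or four links into a path by new private links, and give every link coefficient 1. Then $H$ is the grid, which is planar. The paths have between 3 and 7 edges, so $x_{max}/x_{min}\le7/3$.

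## 4 Hardness result for trees

In [5, Theorem 3], NP-completeness is proved in the general model when $G$ is a tree, by a reduction from Partition in which $tw(H)$ is unbounded. A different reduction from the same problem gives instances that satisfy the hypotheses of Theorem 1.

**Theorem 3** *In the general model, deciding whether $\mathrm{OPT}$ is at least a given rational number is NP-complete, even when $G$ and $H$ are trees, all coefficients $\alpha_e$ equal 1, and $x_{max}/x_{min}\le6$.*

**Proof.** For membership in NP, guess the support $A$ and solve $LP(A)$.

The NP-complete problem Partition [7] asks whether positive integers $p_1,\dots,p_n$ with sum $2M$ have a subfamily with sum $M$. We may assume that $n\ge2$ and $\max_i p_i\le2\min_i p_i$. Indeed, replace an instance $q_1,\dots,q_r$ with sum $L$ by $L+q_1,\dots,L+q_r$ and $r$ copies of $L$. A subfamily then has half the total exactly when it has $r$ members and the $q_j$ occurring in it sum to $L/2$.

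Let $G$ consist of a path $P$ with edges $g_0,\dots,g_n$ from left to right, and of a pendant edge $e_i$ at the right end of $g_i$ for $i=1,\dots,n$. Set $\theta=1/(2n+2)$. The only finite capacities are $c_{g_0}=2\theta M$ and $c_{e_i}=p_i$. The paths are:

- $P$, with delay bound $2M$;
- $Q_i=(g_i,e_i)$, with delay bound $5M$, which the capacities already imply;
- $R_i=(e_i)$, with delay bound $(1-\theta)p_i$.

The graph $H$ is the tree with edges $PQ_i$ and $Q_iR_i$. Alone, these paths can carry $M/(n+1)$, $p_i$ and $(1-\theta)p_i$ respectively. All these amounts lie between $\min_i p_i/3$ and $\max_i p_i$, so $x_{max}/x_{min}\le6$.

Consider an admissible flow sending $y$ on $P$, $x_i$ on $Q_i$ and $z_i$ on $R_i$, and let $X=\sum_i x_i\le2M$. The capacity of $g_0$ gives $y\le2\theta M$. We also have $y\le2\theta(2M-X)$, by the delay bound of $P$ if $y>0$, and trivially otherwise. Averaging these two bounds gives

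$$y\le\theta(3M-X),$$

with equality only if $X=M$. Next, either $z_i=0$ or the delay bound of $R_i$ applies. Since $0\le x_i\le p_i$,

$$x_i+z_i\le\max\{x_i,(1-\theta)p_i\}\le(1-\theta)p_i+\theta x_i,$$

with equality throughout only if $x_i\in\{0,p_i\}$. Summing, the value of the flow is at most $(2+\theta)M$, and equality yields a solution of Partition.

Conversely, suppose that $\sum_{i\in J}p_i=M$. Send $2\theta M$ on $P$, $p_i$ on $Q_i$ for $i\in J$, $(1-\theta)p_i$ on $R_i$ for $i\notin J$, and nothing else. The capacities are respected, the delay of $P$ is $2M$, and every $R_i$ in use meets its bound. This flow is admissible and has value $(2+\theta)M$. □

## 5 Future works

Two questions are not settled by these arguments.

- Does Theorem 2 hold without a bound on $x_{max}/x_{min}$? A few paths may then carry most of the optimum, so counting the discarded paths is no longer enough.

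- In the basic model, is there an exact polynomial algorithm when $tw(H)$ is bounded? This was asked in [5]. Theorem 3 excludes such an algorithm, unless P = NP, only for the general model.
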